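\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\herm}{^{\rm H}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Random Matrix Theory limits on the minimum detectable level\\
of an adaptive array in unknown low rank interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive beamformer trained on finitely many snapshots leaves residual
interference that can pass for a weak source. This paper determines, up to
constant factors and in three regimes, the weakest source that any receiver can
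detect. An array of $N$ sensors records $T$ blocks of $L$ snapshots, with no
source-free training data. The source is Gaussian with a known steering vector,
and the noise is white and Gaussian with known power. Each block contains up to
$J<N$ interferers. Their signatures, powers and waveforms are unknown and
arbitrary, provided that they could be nulled at a bounded loss of white noise
gain. For fixed $N$ and $L>J$, the minimax detectable signal to noise ratio
decays as $T^{-1/(2J+2)}$. For one block, fixed $J$ and large $d=\min(N,L)$, it is
of order $\sqrt{N/L}\,(N^{-1/(4J+2)}+L^{-1/(4J)})$. For large $d$,
$\log(dT)\le J\le L/2$ and $\log T$ at most a small multiple of $d$, it is of
order $\sqrt{N/L}/\log^2(dT)$. A receiver that knew the signatures would reach
$(LT)^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Passive sonars and radio telescopes look for faint sources while interferers
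enter through the sidelobes. An adaptive beamformer (ABF) learns the interferer
signatures from the data and steers notches at them, and the receiver then
averages the output power. The signatures are often unstructured and stay fixed
only briefly \cite{leshem}, so each notch is learned from a limited number of
snapshots. The interference that leaks through such a notch adds to the output
power and does not average away. The question behind the study of notch depth is
how weak a source can still be detected.

Tuladhar, Buck and Wage \cite{tbw} used Random Matrix Theory (RMT) to model the
mean notch depth of the diagonally loaded minimum variance distortionless response
(DL-MVDR) ABF for one interferer. In their model the leakage tends to a positive
constant as the interferer grows stronger. The model rests on a threshold
\cite{bbp,paul}: the sample principal eigenvector finds the interferer only if its
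array level interferer to noise ratio exceeds $\sqrt c$, where $c=N/L$. Reed,
Mallett and Brennan \cite{rmb} found the output loss of sample matrix inversion,
and Cheng et al.\ \cite{cheng} recently found the local minimax loss over all
ABFs. Both assume source-free training data, and the latter fixes the array and
lets $L\to\infty$. Nadakuditi and Edelman \cite{ne} and Onatski et al.\ \cite{omh}
studied the threshold $\sqrt c$ for detecting a signal of unknown direction in
white noise. Tandra and Sahai \cite{ts} showed that model uncertainty can create a
level below which integration does not help. None of these works gives the
detection limit for a known look direction among unknown interferers.

This paper derives that limit over all receivers, linear or not, for known white
noise and interferers that could be nulled at bounded cost. On a large array, every
ABF with bounded weights has worst case leakage of order at least $\sqrt c$. The
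best receiver detects sources below that level, and three theorems determine by how
much. For a fixed array with $J<\min(N,L)$ interferers, the detectable level falls
as $T^{-1/(2J+2)}$, and a debiased form of the DL-MVDR output attains this rate.
For a single large block, one unknown interferer raises the level from $L^{-1/2}$
to $N^{1/3}L^{-1/2}+N^{1/2}L^{-3/4}$. For large blocks with logarithmically many
interferers and subexponential $T$, the best receiver improves on $\sqrt c$ by only
a squared logarithm.

The closest earlier method is that of Kong and Valiant \cite{kv}. They estimate the
residual variance of a regression with unknown design covariance by combining
unbiased estimates of spectral moments with a degree $k$ polynomial of error
$k^{-2}$, and they give lower bounds on the sample size. Their error bound grows
with the norm of the covariance and contains a factor $k^{O(k)}$. The detector of
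Theorem~\ref{thm:many} follows their idea, but it must allow unlimited interferer
power and needs $C^k$ in place of $k^{O(k)}$. Hermite estimators, sample splitting
by added noise and moment matching priors are standard in functional estimation
\cite{lns,cailow}. The moment fitting test of Theorem~\ref{thm:one} and its
exponent $1/(4J+2)$ have counterparts for finite mixtures \cite{hk,wy}. The main
new tools are a determinant statistic that works at every interferer power, and
priors under which the main beam is conditionally Gaussian given the other beams.

Sec.~\ref{sec:receiver} defines the problem and states the results.
Sec.~\ref{sec:derivation} proves the three theorems. Sec.~\ref{sec:discussion}
interprets them and lists what is left open, and Sec.~\ref{sec:conclusion}
concludes.

\section{The Adaptive Receiver}
\label{sec:receiver}
Let $\e\in\mathbb C^N$ be the look direction steering vector, scaled to unit norm.
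A matrix is \emph{standard} if its entries are independent $\CN(0,1)$. The receiver
observes the $N\times L$ blocks
\begin{equation}
X_t=\e b_t+F_t+Z_t,\qquad t=1,\dots,T.
\end{equation}
The noise $Z_t$ is standard, the row $b_t$ has independent $\CN(0,s)$ entries, and
all of these are independent. The source level $s$ is the signal to noise ratio at
the output of the conventional beamformer (CBF).

Fix $\kappa>0$ and $1\le J<N$. The interference $F$ is \emph{admissible} if
\begin{equation}
\label{eq:adm}
\rank F\le J,\qquad w\herm F=0\ \text{ for some $w$ with }\
w\herm\e=1,\ \|w\|^2\le1+\kappa .
\end{equation}
For one interferer at angle $\phi$ to $\e$, this says $\cot^2\phi\le\kappa$. Some
such condition is needed, because an interferer in the look direction cannot be
told from a source. The $F_t$ are otherwise arbitrary. Random interference that is
independent of the source and the noise is covered by conditioning.

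Choose coordinates in which $\e$ is the first basis vector, and drop the index $t$
when one block is meant. Write
\[
X=\begin{bmatrix}y\\B\end{bmatrix},\qquad
H=\e b+F=\begin{bmatrix}m\\M\end{bmatrix},
\]
where $y$ is the CBF output and $B$ holds the other $n=N-1$ beams. Then
\eqref{eq:adm} means that $\rank M\le J$ and $m=b+g\herm M$ with
$\|g\|^2\le\kappa$. Throughout,
\[
c=N/L,\qquad d=\min(N,L),\qquad \Lambda=\sqrt{NL}.
\]
The letters $C$ and $\gamma$ denote sufficiently large and sufficiently small
positive constants. They may change from line to line and depend only on $\kappa$
unless stated otherwise.

\subsection{Notch Depth}
The notch depth of weights $w$ at a unit signature $v$ is
$\mathrm{ND}=|w\herm v|^2$. The following bound holds for every ABF with bounded
weights.

\begin{proposition}
\label{prop:notch}
Let the $L$ snapshots be independent $\CN(0,I+\lambda vv\herm)$ given
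$v=(\cos\phi;\,u\sin\phi)$, where $0<\phi<\pi/2$ and $u$ is uniform on the unit
sphere of $\mathbb C^n$. If $w=(1;-g)$ is any function of the snapshots with
$\|g\|^2\le\kappa$, then
\[
(\E\,\mathrm{ND})^{1/2}\ge\cos\phi-\sin\phi\,\sqrt{\kappa(L\lambda^2+2)/n}.
\]
\end{proposition}

\begin{proof}
Compare the law of $(u,X)$ with the law under which $X$ is standard and independent
of $u$. The relative entropy is $L(\lambda-\log(1+\lambda))\le L\lambda^2/2$. Under
the second law $\E\exp(n|g\herm u|^2/2\kappa)\le2$, because
$\E|u_1|^{2j}\le j!/n^j$. The variational formula for relative entropy then gives
$\E|g\herm u|^2\le\kappa(L\lambda^2+2)/n$ under the first law. Apply the triangle
inequality to $w\herm v=\cos\phi-g\herm u\sin\phi$.
\end{proof}

For fixed $\phi$ and large $N$, taking $\lambda$ to be a small multiple of
$\sqrt c$ gives a mean leakage $\lambda\,\E\,\mathrm{ND}$ of order $\sqrt c$. If
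$u$ is redrawn in each block, the other blocks do not help. The output power on
fresh snapshots, less the noise term $\|w\|^2$, then has a bias of this order for
every $T$.

\subsection{Minimum Detectable Level}
The \emph{minimum detectable level} $s_*$ is the infimum of those $s$ for which
some test, possibly randomized, has worst case false alarm and miss probabilities
that sum to at most $1/4$. The worst case is over all admissible $F_1,\dots,F_T$
and, for misses, over all source levels at least $s$. A receiver that knew the
vectors $w$ in \eqref{eq:adm} would detect $s=C/\sqrt{LT}$ by measuring the output
energy.

For $0\le q\le J$, define $s_{*,q}$ in the same way, but require each $F_t$ to have
at least $J-q$ squared singular values of size $\Lambda$ or more. An interferer of
level $\lambda$ has squared singular value about $L\lambda$, so this places $J-q$
modes above the threshold $\sqrt c$. In particular $s_{*,J}=s_*$.

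\begin{theorem}[Long integration]
\label{thm:long}
If $L\le J$, then $s_*=\infty$ for every $T$. If $L>J$, $0\le q\le J$ and
$T\ge C^J$, then
\[
\gamma'\,T^{-1/(2q+2)}\le s_{*,q}\le
C\,\frac{\sqrt{NL}}{L-J}\Big(\frac{C^J}{T}\Big)^{1/(2q+2)},
\]
where $\gamma'>0$ depends on $N,L,J,\kappa$. Hence $s_*\asymp T^{-1/(2J+2)}$ as
$T\to\infty$ with the other parameters fixed.
\end{theorem}

\begin{theorem}[One block]
\label{thm:one}
Let $T=1$ and $d\ge C$. Then
\[
s_*\asymp\sqrt{N/L}\,\big(N^{-1/(4J+2)}+L^{-1/(4J)}\big).
\]
Here $C$ and the implied constants depend only on $J$ and $\kappa$.
\end{theorem}

\begin{theorem}[Many interferers]
\label{thm:many}
Let $d\ge C$, $\log T\le\gamma d$ and $\log(dT)\le J\le L/2$. Then
\[
s_*\asymp\frac{\sqrt{N/L}}{\log^2(dT)},
\]
with constants that depend only on $\kappa$.
\end{theorem}

No relation between $N$ and $L$ is assumed in the last two theorems, and none of
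the three bounds the interferer power.

\section{Derivation}
\label{sec:derivation}
The proofs use the Gaussian Poincar\'e and concentration inequalities \cite{blm}
and three standard facts.
\begin{itemize}
\item[(R1)] The singular values of a standard $p\times r$ matrix, $p\le r$, lie
within $\sqrt{2p}+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$. This is
\cite[Thm.~II.13]{ds} applied to the stacked real and imaginary parts.
\item[(R2)] Let $U$ be $r\times k$ with $k\le\gamma r$, and let its columns be
independent centered Gaussians with covariances between $2I/(3r)$ and $2I/r$. Its
singular values lie in $[1/2,2]$, except with probability $Ce^{-\gamma r}$. Indeed,
$\|Ua\|^2\in[0.6,2.1]$ with exponentially high probability for each unit vector
$a$, and a $0.1$-net of the sphere has at most $C^k$ points.
\item[(R3)] The total variation (TV) distance between $\CN(0,\Sigma_0)$ and
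$\CN(0,\Sigma_1)$ is at most
$C\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F$, by Pinsker's
inequality. The same holds with inverse covariances in place of covariances.
\end{itemize}
Each lower bound exhibits random admissible interference without a source, and
random admissible interference with an independent source of level $s$, whose data
laws are within $1/2$ in TV. This implies $s_*\ge s$.

Each detector begins by drawing a standard matrix $Z'$ and forming
$(X\pm Z')/\sqrt2$. Given $H$, these are independent copies of $H/\sqrt2$ plus
standard noise. The factor $\sqrt2$ changes only constants and is suppressed. The
receiver thus has $X=H+Z$ and a second copy with independent noise, called the
\emph{pilot}.

Let $G=HH\herm/\Lambda$ if $N\le L$, and $G=H\herm H/\Lambda$ otherwise. Let
$\hat G$ be the same $d\times d$ matrix formed from the pilot, minus
$\max(N,L)I/\Lambda$.

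\begin{lemma}
\label{lem:pilot}
There is an absolute constant $C_0$ such that, for every $H$,
\[
\tfrac12G-\xi I\preceq\hat G\preceq\tfrac32G+\xi I,\qquad
\Pr(\xi>C_0u)\le Ce^{-du}\quad(u\ge1).
\]
\end{lemma}

\begin{proof}
By symmetry take $N\le L$. Let $Z$ be the pilot noise and let $\Pi$ project onto
the row space of $H$, which has dimension at most $d$. For a unit vector $v$,
$2|v\herm HZ\herm v|\le\frac12\|H\herm v\|^2+2\|Z\Pi\|^2$. Take
$\xi=(\|ZZ\herm-LI\|+2\|Z\Pi\|^2)/\Lambda$ and apply (R1).
\end{proof}

The next lemma is the classical isometry behind It\^o's complex Hermite
polynomials and the Bargmann transform \cite{ito,bargmann}.

\begin{lemma}
\label{lem:wick}
Let $f$ be a polynomial in the entries of an $N\times L$ and an $L\times N$ matrix.
There is a polynomial statistic $\hat f$, linear in $f$, such that for every $H$
\[
\E\hat f(H+Z)=f(H,H\herm),\qquad
\E|\hat f(H+Z)|^2=\E|f(H+Z_1,H\herm+Z_2)|^2,
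\]
where $Z,Z_1,Z_2$ are independent and standard.
\end{lemma}

\begin{proof}
For one entry, map $f(x,x')=e^{\alpha x+\beta x'}$ to
$\hat f(x)=e^{\alpha x+\beta\bar x-\alpha\beta}$. At mean $h$ the expectation is
$e^{\alpha h+\beta\bar h}$. For a second pair $(\alpha',\beta')$, the inner product
on either side equals the first mean times the conjugate of the second, times
$e^{\alpha\bar\alpha'+\beta\bar\beta'}$. Compare Taylor coefficients and take
products over the entries.
\end{proof}

When $f(H,H\herm)$ is real, $\hat f$ is replaced by its real part.

\subsection{Level vs Integration Time}
This section proves Theorem~\ref{thm:long}. If $L\le J$, take $M=K[I_L;0]$. Every
row $m$ with $\|m\|^2\le\kappa K^2$ then gives admissible interference. Draw $m$
from the law of $b$ conditioned on this ball. As $K\to\infty$, the TV distance to
the scene with $F=[0;M]$ and a source tends to zero, for any $s$ and $T$. From now
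on $L>J$.

\paragraph{The statistic.}
Let $x_1\ge\dots\ge x_J$ be the largest eigenvalues of $A=M\herm M/\Lambda$. For a
loading $0<\eta\le1$, put
\[
\Phi_\eta=\min_g\big\{\|m-g\herm M\|^2/\Lambda+\eta\|g\|^2\big\}
=\frac\eta\Lambda\,m(\eta I+A)^{-1}m\herm .
\]
Up to the additive constant $\eta$, this is the DL-MVDR output power for the noise
free matrix $HH\herm/\Lambda$. Without a source, $\Phi_\eta\le\kappa\eta$. With a
source, no $g$ cancels the part of $b$ orthogonal to the rows of $M$, so
\[
\E\,\Phi_\eta\ge\rho:=s(L-J)/\Lambda .
\]
Clearing the denominator turns $\Phi_\eta$ into a polynomial. Let $E_k(H)$ be the
$k$th elementary symmetric function of the eigenvalues of $HH\herm/\Lambda$. The
determinant lemma gives
\begin{equation}
\label{eq:det}
\sum_{k\ge0}\eta^{-k}E_k(H)=\det\Big(I+\frac{H\herm H}{\eta\Lambda}\Big)
=\det(I+A/\eta)\,(1+\Phi_\eta/\eta).
\end{equation}
Since $\rank M\le J$ and $\rank H\le J+1$, it follows that
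\begin{equation}
\label{eq:f}
f:=\sum_{k=0}^J\eta^{J-k}\big[E_{k+1}(H)-E_{k+1}(M)-\kappa\eta E_k(M)\big]
=(\Phi_\eta-\kappa\eta)\prod_{i=1}^J(\eta+x_i).
\end{equation}
Lemma~\ref{lem:wick} supplies an unbiased estimate $\hat f$. Its mean is at most
zero in every source-free scene, however strong the interference.

\paragraph{Second moment.}
Fix $H$ and $k\le J+1$, so that $k\le\Lambda$. By Lemma~\ref{lem:wick} and the
Cauchy--Binet formula, $\Lambda^k\|\hat E_k\|_{L^2}$ is at most the $L^2$ norm of
\[
\sum_{|\cI|=|\cK|=k}\det(H+Z_1)_{\cI,\cK}\,\det(H\herm+Z_2)_{\cK,\cI}.
\]
By unitary invariance, take $H$ diagonal with nonzero entries $\sigma_i$, and write
$\sigma_S=\prod_{i\in S}\sigma_i$. Expanding both determinants gives
\[
\sum_{S,S'}\sigma_S\sigma_{S'}\sum_{\cI,\cK\supset S\cup S'}
\pm\det(Z_1)_{\cI\setminus S,\cK\setminus S}\,
\det(Z_2)_{\cK\setminus S',\cI\setminus S'} .
\]
Distinct minors of a standard matrix are orthogonal, and a minor of order $j$ has
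second moment $j!$. With $u=|S\cup S'|\le k$, the inner sum therefore has second
moment at most
\[
\frac{(NL)^{k-u}}{((k-u)!)^2}\,(k-|S|)!\,(k-|S'|)!
\le\Lambda^{2k-2u}k^{2u-|S|-|S'|}\le\Lambda^{2k-|S|-|S'|}.
\]
The triangle inequality and \eqref{eq:det} give
\[
\|\hat E_k\|_{L^2}\le\prod_i\big(1+\sigma_i/\sqrt\Lambda\big)^2
\le2^{J+1}(1+\Phi_1)\prod_{i=1}^J(1+x_i).
\]
The same bound holds for $E_k(M)$. Now average over $b$, using
$\Phi_1\le\kappa+\|b\|^2/\Lambda$ and $sL/\Lambda\le(J+1)\rho$. The result is
\begin{equation}
\label{eq:fnorm}
\|\hat f\|_{L^2}\le C^J(1+\rho)\prod_{i=1}^J(1+x_i).
\end{equation}

\paragraph{The test.}
The pilot removes the product in \eqref{eq:fnorm}. Replace its first row by fresh
noise, so that it is independent of $(b,X)$. Let $\hat x_1,\dots,\hat x_J$ be the
positive parts of the largest eigenvalues of the resulting $\hat G$. By
Lemma~\ref{lem:pilot} and Weyl's inequality, $(1+x_i)/(1+\hat x_i)$ and its
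reciprocal are at most $2(1+\xi)$. Also $\E(1+\xi)^{2J}\le C^J$, since $J\le d$. Set
\[
Y=\hat f\Big/\prod_{i=1}^J(1+\hat x_i).
\]
Then $\|Y\|_{L^2}\le C^J(1+\rho)$, and $\E Y\le0$ without a source. If
$\rho\ge2\kappa\eta$, then \eqref{eq:f} and Jensen's inequality give
\[
\E Y\ge C^{-J}\rho\prod_{i=1}^J\frac{\eta+x_i}{1+x_i}\ge C^{-J}\rho\,\eta^q .
\]
In the last step every factor is at least $\eta$, and $J-q$ of them are at least
$\gamma$ because $F\herm F\preceq(1+\kappa)M\herm M$.

Average $Y$ over the blocks, and set the threshold at half of the last bound
evaluated at $\rho=2\kappa\eta$. By Chebyshev's inequality the two error
probabilities sum to at most $C^J/(4T\eta^{2q+2})$, uniformly in
$\rho\ge2\kappa\eta$. Taking $\eta=(C^J/T)^{1/(2q+2)}$ proves the upper bound.

\paragraph{Converse.}
Constants in this paragraph may depend on $N,L,J,\kappa$. Take $P+J$ steering
vectors $v_i$ of a uniform linear array, where $P=2N-1$, at distinct electrical
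angles other than that of $\e$. Since the problem is unitarily invariant, there is
no loss in assuming this geometry. The matrices $v_iv_i\herm$, $i\le P$, span the
Hermitian Toeplitz matrices, so
\[
\e\e\herm=\sum_{i\le P}\alpha_iv_iv_i\herm
\]
for some real vector $\alpha$. Any $J$ of the $v_i$ together with $\e$ are
linearly independent. Hence any $J$ of them satisfy \eqref{eq:adm} with some finite
$\kappa_0$ in place of $\kappa$. If $\kappa_0>\kappa$, multiply the $\e$ component
of every $v_i$ by a common small factor. This enforces \eqref{eq:adm} and only
rescales $\alpha$.

A polynomial of degree at most $q$ on $\mathbb R^P$ can be uniquely interpolated on
the lattice $\mathcal P=\{p\in\mathbb Z_{\ge0}^P:\sum_ip_i\le q\}$. So there are
weights $\pi_\varepsilon$, continuous in $\varepsilon$, such that every such
polynomial $h$ satisfies
\begin{equation}
\label{eq:lattice}
\frac1{|\mathcal P|}\sum_{p\in\mathcal P}h(p+\varepsilon\alpha)
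=\sum_{p\in\mathcal P}\pi_\varepsilon(p)h(p).
\end{equation}
They sum to one and are uniform at $\varepsilon=0$. Fix $\varepsilon>0$ for which
they are positive.

In each block use Gaussian interference with covariance
$Q(p)=\theta\sum_ip_iv_iv_i\herm$, which involves at most $q$ signatures. Without
the source, draw $p$ from $\pi_\varepsilon$. With the source, draw $p$ uniformly and
take $s=\theta\varepsilon$, so that source and interference together have
covariance $Q(p+\varepsilon\alpha)$. The density of a block with covariance $I+Q$,
relative to pure noise, is
\[
\det(I+Q)^{-L}\exp\tr\big(X\herm Q(I+Q)^{-1}X\big).
\]
The coefficient of $\theta^j$ in its Taylor expansion is a polynomial of degree at
most $j$ in $p$. By \eqref{eq:lattice}, the two mixture densities agree through
order $\theta^q$. For small $\theta$ the next derivative is bounded by a polynomial
in $X$ times $\exp(\|X\|_F^2/4)$. The two densities thus differ by
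$O(\theta^{q+1})$ in $L^2$ of the noise law. Both are at least $1/2$, so their
$\chi^2$ divergence is $O(\theta^{2q+2})$. For $\theta=\gamma T^{-1/(2q+2)}$, the
laws of $T$ independent blocks are within $1/2$ in TV.

If $q<J$, add the fixed matrix $K[v_{P+1},\dots,v_{P+J-q},0,\dots,0]$ to the
interference under both hypotheses. This preserves admissibility and the TV
distance. Projecting out the active signatures among $v_1,\dots,v_P$ shows that
$J-q$ singular values exceed $\sqrt\Lambda$ when $K$ is large. This completes the
proof of Theorem~\ref{thm:long}. \qed

\subsection{Level vs Array Size: Detectors}
\label{sec:upper}
This section proves the upper bounds in Theorems~\ref{thm:one} and~\ref{thm:many}.
The first step compresses interference of any power down to the RMT threshold. In
the statement below, and after its proof, $m$ and $M$ denote the normalized mean
that results.

\begin{lemma}
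\label{lem:whiten}
Let $J\le L/2$. Outside an event of probability $Ce^{-\gamma d}$ determined by $b$
and the pilot, the receiver can transform $X$ into $\sqrt\Lambda\,[m;M]+Z$, where
$Z$ is standard given $b$ and the pilot, $\|[m;M]\|\le1$, $\rank M\le J$, and
\begin{itemize}
\item[(i)] without a source, $m=g\herm M$ with $\|g\|^2\le\kappa_1$, where
$\kappa_1$ depends only on $\kappa$;
\item[(ii)] with a source, the projection of $m\herm$ onto $\ker M$ has squared
norm at least $\gamma\min(1,s/\sqrt c)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Gamma=2\hat G+2(C_0+1)I$. When $\xi\le C_0$, Lemma~\ref{lem:pilot} gives
$I+G\preceq\Gamma\preceq C(I+G)$. Multiply $X$ by $\Gamma^{-1/2}$, on the left if
$N\le L$ and on the right otherwise. The mean now has norm at most $\sqrt\Lambda$.
Since $\Gamma\succeq I$, the noise can be made standard again by adding independent
Gaussian noise.

When a source is present, let $v$ be the projection of $b\herm$ onto $\ker F$. Then
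$Hv=\|v\|^2\e$, and $sL/4\le\|v\|^2\le\|b\|^2\le2sL$ except with probability
$Ce^{-\gamma L}$.

If $N>L$, right multiplication preserves the rank bound and (i). The vector
$v'=\Gamma^{1/2}v$ lies in $\ker M$, and (ii) follows from
\[
\frac{|mv'|^2}{\|v'\|^2}=\frac{\|v\|^4}{\Lambda\,v\herm\Gamma v}
\ge\frac{\gamma\|v\|^2/\Lambda}{1+\|v\|^2/\Lambda},\qquad
\frac{sL}{\Lambda}=\frac s{\sqrt c}.
\]

If $N\le L$, also rotate $\e'=\Gamma^{-1/2}\e$ onto the first axis. The rows of $M$
are then combinations of the rows of $F$, so $\rank M\le J$ and $Mv=0$. For $w$ as
in \eqref{eq:adm},
\[
1\le\|\e'\|^{-2}\le w\herm\Gamma w\le C(1+\|b\|^2/\Lambda),
\]
where the middle step is the Cauchy--Schwarz inequality. Without a source, the
rotated vector $\|\e'\|\Gamma^{1/2}w$ has first coordinate one, has bounded norm
and nulls the mean. This is (i). With a source,
$|mv|^2/\|v\|^2=\|\e'\|^2\|v\|^2/\Lambda$, which gives (ii).
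\end{proof}

Write $A=M\herm M$ and $\mu_j=mA^jm\herm$. Let $p$ be a polynomial with $p(0)=1$
and $p\ge0$ on $[0,1]$. Lemma~\ref{lem:whiten} gives
\begin{equation}
\label{eq:sep}
\begin{aligned}
m\,p(A)\,m\herm&\le\kappa_1\max_{x\in\operatorname{spec}A}xp(x)
&&\text{without a source},\\
m\,p(A)\,m\herm&\ge\gamma\min(1,s/\sqrt c)&&\text{with a source}.
\end{aligned}
\end{equation}
The left side is a combination of the $\mu_j$. These moments can be estimated even
when the interferers are too weak to be found.

\begin{lemma}
\label{lem:var}
If $\|[m;M]\|\le1$ and $0\le j\le d$, the unbiased estimate $\hat\mu_j$ of
Lemma~\ref{lem:wick} has standard deviation at most
$C^{j+1}(\mu_0/\sqrt L+1/\sqrt N)$.
\end{lemma}

\begin{proof}
Let $a,U,V,a'$ be $m,M,M\herm,m\herm$ plus independent noises with
$\CN(0,1/\Lambda)$ entries, and let $f=a(VU)^ja'$. Then $\E f=\mu_j$, since $f$ is
holomorphic. Lemma~\ref{lem:wick} and the Poincar\'e inequality give
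\[
\operatorname{Var}\hat\mu_j\le\operatorname{Var}f\le C\Lambda^{-1}\E\|\nabla f\|^2 .
\]
The gradient consists of $2j+2$ terms, one for each factor of $f$. The norm of a
term is the norm of the product to the left of that factor times the norm of the
product to its right. Write $\zeta\prec r$ if the $L^{10d}$ norm of $\|\zeta\|$ is
at most $Cr$. H\"older's inequality allows the at most $j+3$ such bounds in a term
to be multiplied.

Suppose $L\le N$. Put $\alpha=(N/L)^{1/4}$ and $r=\sqrt{\mu_0}+1/\alpha$. By (R1),
$U,V\prec\alpha$ and $a,a'\prec r$. Moreover $VU\prec1$. To see this, write
\[
VU=M\herm M+M\herm(U-M)+(V-M\herm)U .
\]
In each of the last two terms the noise acts only on an independent subspace of
dimension at most $L$, where it is $\prec1/\alpha$. Hence
$\|\nabla f\|_{L^2}\le C^{j+1}(r+\alpha r^2)\le 2C^{j+1}\alpha r^2$. The claim
follows from $\Lambda=\alpha^2L$.

Suppose $L>N$, and put $\alpha=(L/N)^{1/4}$. Now $a,U,V,a'\prec\alpha$. The same
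argument applied to the $N\times N$ product $[a;U][a',V]$ gives
$UV,\,aV,\,Ua'\prec1$. In each gradient term all factors but one can be grouped
into these three products. Hence $\|\nabla f\|_{L^2}\le C^{j+1}\alpha$, and the
claim follows from $\Lambda=\alpha^2N$.
\end{proof}

\paragraph{Upper bound in Theorem~\ref{thm:many}.}
Define the Fej\'er polynomial $p(x)=\sum_{j<k}p_jx^j$ by
\[
p(\sin^2\varphi)=\frac{\sin^2k\varphi}{k^2\sin^2\varphi}.
\]
It has $p(0)=1$ and $0\le xp(x)\le k^{-2}$ on $[0,1]$. Its roots are positive, so
$\sum_j|p_j|=p(-1)\le6^k$.

Condition on the sources and pilots. The conclusion of Lemma~\ref{lem:whiten} holds
in all blocks except with probability $CTe^{-\gamma d}$, which is small. The
average of $\sum_jp_j\hat\mu_j$ over the blocks has standard deviation at most
$C^k/\sqrt{dT}$. For $k=\lfloor\gamma\log(dT)\rfloor\le d$ and large $d$, this is at
most $k^{-2}$. By \eqref{eq:sep}, the mean is at most $\kappa_1k^{-2}$ without a
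source, and at least $(\kappa_1+8)k^{-2}$ if $s\ge C\sqrt c\,k^{-2}$. The threshold
$(\kappa_1+4)k^{-2}$ gives conditional error probabilities of at most $1/16$ each.
\qed

\paragraph{Upper bound in Theorem~\ref{thm:one}.}
Constants may now depend on $J$. By Lemma~\ref{lem:var}, with probability at least
$0.9$,
\begin{equation}
\label{eq:fit}
|\hat\mu_j-\mu_j|\le C\big(\mu_0/\sqrt L+1/\sqrt N\big),\qquad0\le j\le2J .
\end{equation}
Declare that there is no source if and only if \eqref{eq:fit} holds for the moments
$\tilde\mu_j$ of some pair $(\tilde m,\tilde M)$ that has norm at most one, has
$\rank\tilde M\le J$ and satisfies (i). The false alarm probability is at most
$0.1+Ce^{-\gamma d}$.

Suppose that a source is present, that (ii) and \eqref{eq:fit} hold, and that such
a pair exists. For large $L$, the case $j=0$ gives
$\mu_0\le2\tilde\mu_0+C/\sqrt N$. Let $x_1\ge\dots\ge x_J$ be the largest
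eigenvalues of $\tilde M\herm\tilde M$. Since $\tilde\mu_0\le\kappa_1x_1$,
\[
|\mu_j-\tilde\mu_j|\le C\big(x_1/\sqrt L+1/\sqrt N\big),\qquad0\le j\le2J .
\]
Put
\begin{equation}
\label{eq:eta}
\eta=\max\big(L^{-1/(4J)},N^{-1/(4J+2)}\big),\qquad
p(x)=\prod_{i:\,x_i>\eta}(1-x/x_i)^2 .
\end{equation}
Then $x_ip(x_i)\le\eta$ for every $i$. The absolute values of the coefficients of
$p$ sum to at most $4^J\eta^{1-2J}/\max(x_1,\eta)$. Applying \eqref{eq:sep} to both
pairs gives
\[
\gamma\min(1,s/\sqrt c)\le\kappa_1\eta
+C\eta^{-2J}\big(\eta/\sqrt L+1/\sqrt N\big)\le C\eta .
\]
This is impossible when $d$ is large and $s$ is at least a large multiple of
$\eta\sqrt c$. The miss probability is then at most $0.1+Ce^{-\gamma d}$. \qed

\subsection{Level vs Array Size: Converse}
\label{sec:lower}
The interference used here puts far more power in the main beam than an energy
detector needs, so the data law cannot be treated as a small perturbation of pure
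noise. The prior is instead chosen to make the law of $y$ given $B$ explicit.

Let $W=(B\herm B-nI)/\sqrt{nL}$ if $L\le n$, and $W=(BB\herm-LI)/\sqrt{nL}$ if
$L>n$. Let $\cG=\{\|W\|\le C_1\}$. By (R1), the absolute constant $C_1\ge1$ can be
chosen so that
\begin{equation}
\label{eq:good}
\Pr(\cG)\ge1-Ce^{-\gamma d}
\end{equation}
whenever the rows (if $L\le n$) or columns (if $L>n$) of $B$ are independent
centered Gaussians with a common covariance within $\sqrt{\min(n/L,L/n)}$ of $I$ in
operator norm.

Consider nodes $x_0=0$ and $x_1,\dots,x_k\in(0,1]$, and a measure
$\nu=\sum_j\omega_j\delta_{x_j}$ with
\begin{equation}
\label{eq:nu}
\omega_j\ge0,\qquad|\nu|:=\sum_{j\ge0}\omega_j\le1,\qquad
\sum_{j\ge1}\omega_j/x_j\le1 .
\end{equation}
For $0<\theta\le\gamma$, put
\[
\beta=\min(1,\kappa)/64,\qquad\tau=\theta\sqrt{n/L},\qquad
R_j=(I-\theta x_jW)^{-1}.
\]
On $\cG$ one has $\frac23I\preceq R_j\preceq2I$. Define a law $P_\nu$ for one block
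as follows. If $L\le n$, let
\begin{equation}
\label{eq:caseA}
p(B)\propto1_\cG\,e^{-\|B\|_F^2}\prod_j\det R_j,\qquad
y\herm\mid B\sim\CN\Big(0,\;I+\beta\tau\sum_{j\ge0}\omega_jR_j\Big).
\end{equation}
If $L>n$, let
\begin{equation}
\label{eq:caseB}
\begin{gathered}
p(B)\propto1_\cG\,e^{-\|B\|_F^2}\,\frac{\prod_j\det R_j}{\det\Omega},\qquad
y\herm\mid B\sim\CN(0,\Omega^{-1}),\\
\Omega=(1-\beta\tau|\nu|)I
-\frac{\beta\theta^2}LB\herm\Big(\sum_j\omega_jx_jR_j\Big)B .
\end{gathered}
\end{equation}
In the second case $\|B\|^2\le(1+C_1)L$ on $\cG$, so
$\frac12I\preceq\Omega\preceq I$.

\begin{lemma}
\label{lem:prior}
Let $k\le\min(J,\gamma d)$. Then $P_\nu$ is within $Ce^{-\gamma d}$ in TV of the
law of a block with random admissible interference and an independent source of a
fixed level $s_\nu\in[\beta\tau\omega_0,\,2\beta\tau\omega_0]$.
\end{lemma}

\begin{proof}
Call an event \emph{likely} if it has probability at least $1-Ce^{-\gamma d}$.
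Imposing or removing the conditioning on a likely event changes a law by at most
$Ce^{-\gamma d}$ in TV.

\emph{Case $L\le n$.} Give $B$ and $U=[u_1,\dots,u_k]\in\mathbb C^{L\times k}$ the
joint density proportional to
\[
1_\cG\exp\Big(-\|B\|_F^2-L\sum_{j\ge1}u_j\herm(I-\theta x_jW)u_j\Big).
\]
Set $y=m_0+b+z$, where $m_0\herm=\sqrt{\beta\tau L}\sum_{j\ge1}\sqrt{\omega_j}u_j$,
and where the source $b$ of level $\beta\tau\omega_0$ and the standard noise $z$
are independent of all else. Given $B$, the $u_j$ are independent $\CN(0,R_j/L)$.
Hence $(y,B)$ has the law \eqref{eq:caseA}. By (R2) it is likely that
$\|U\|\le2$. Condition on this.

Given $U$, the conjugated rows of $B$ are independent $\CN(0,\Sigma)$ vectors
conditioned on $\cG$, where
\[
\Sigma=(I-\Psi)^{-1},\qquad\Psi=\theta\sqrt{L/n}\sum_jx_ju_ju_j\herm .
\]
Since $\|\Psi\|\le4\theta\sqrt{L/n}$, \eqref{eq:good} allows the conditioning on
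$\cG$ to be removed. Then $B$ is $M=\Xi(\Sigma-I)^{1/2}$ plus standard noise, with
$\Xi$ standard. The rank of $\Sigma-I$ is at most $k$, so by (R1) it is likely that
$M\herm M\succeq\frac n4(\Sigma-I)\succeq\frac n4\Psi$. Condition on this too. The
Cauchy--Schwarz inequality and \eqref{eq:nu} give
\[
m_0\herm m_0\preceq\beta\tau L\sum_jx_ju_ju_j\herm=\beta n\Psi
\preceq\kappa M\herm M .
\]
Thus $m_0=g\herm M$ with $\|g\|^2\le\kappa$, and $F=[m_0;M]$ is admissible.

\emph{Case $L>n$.} Now $u_j\in\mathbb C^n$. Put $h_0=\sqrt{\beta\omega_0}\,\e$,
$h_j=(\sqrt{\beta\omega_j};\sqrt{x_j}\,u_j)$ for $j\ge1$, and
$\Psi=\tau\sum_{j\ge0}h_jh_j\herm$. Give $(X,U)$ the joint density proportional to
\[
1_\cG\exp\Big(-\tr X\herm(I-\Psi)X-\sum_{j\ge1}(n+\tau Lx_j)\|u_j\|^2\Big).
\]
The part of the exponent that involves $u_j$ is
\[
-n\,u_j\herm R_j^{-1}u_j
+2\tau\sqrt{\beta\omega_jx_j}\,\operatorname{Re}(u_j\herm By\herm).
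\]
Integrating out the $u_j$ gives \eqref{eq:caseB}. Given $X$, the $u_j$ are
independent Gaussians with covariances $R_j/n$ and means
$(\tau/n)\sqrt{\beta\omega_jx_j}\,R_jBy\herm$. The squared norms of the means sum
to at most $4\theta^2\|By\herm\|^2/(nL)$. It is likely that this is at most
$C\theta^2$, because $\rank B\le n$, $\|B\|^2\le CL$ and $\Omega^{-1}\preceq2I$.
By (R2), it is therefore likely that the singular values of $U$ lie in $[1/4,3]$.
Condition on this, so that $\|\Psi\|\le10\tau$, and remove the conditioning on
$\cG$ by \eqref{eq:good}. Given $U$, the columns of $X$ are now independent
$\CN(0,I+Q)$ with $Q=\Psi(I-\Psi)^{-1}$.

It remains to split $Q$ into source and interference. By \eqref{eq:nu} there is a
$g$ with $g\herm u_j=\sqrt{\beta\omega_j/x_j}$ for all $j\ge1$ and
$\|g\|^2\le16\beta$. For $w_0=(1;-g)$ this gives $\Psi w_0=\psi\e$, where
$\psi=\beta\tau\omega_0\le1/2$. Put
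\[
w=\frac{(I-\Psi)w_0}{1-\psi}=\Big(1;-\frac g{1-\psi}\Big),\qquad
s_\nu=\frac\psi{1-\psi}.
\]
Then $\|w\|^2\le1+\kappa$, $Qw=s_\nu\e$ and $w\herm Qw=s_\nu$. Hence
$Q-s_\nu\e\e\herm$ is positive semidefinite and annihilates $w$. Its rank is at
most $k$: if $\omega_0=0$ then $\rank Q\le k$, and otherwise $\rank Q\le k+1$ and
the subtraction lowers the rank by one. Gaussian interference with this covariance
is admissible.
\end{proof}

\paragraph{Matching moments.}
The atom of $\nu$ at zero plays the role of the source. For an integer $r\ge1$,
take the Chebyshev nodes $x_j=\sin^2(\pi j/2r)$, $0\le j\le r$. Give each the
weight $1/(2r^2)$, halved at $j=0$ and $j=r$. Let $\nu_0$ carry the weights with
odd $j$ and $\nu_1$ those with even $j$. Since $x_j\ge(j/r)^2$, both satisfy
\eqref{eq:nu}. Their moments of orders $0,\dots,r-1$ agree, because
$\sum_{j=0}^{2r-1}(-1)^j\cos(\pi lj/r)=0$ for $0\le l<r$. Their source levels are
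\begin{equation}
\label{eq:levels}
s_{\nu_0}=0,\qquad s_{\nu_1}\ge\gamma\theta\sqrt c/r^2 .
\end{equation}

Put $\delta=(C_1\theta)^r$ and expand $R_j=\sum_i(\theta x_jW)^i$ on $\cG$. In
\eqref{eq:caseA}, the two covariances differ in norm by at most
$2\beta\tau|\nu_0|\delta$, and both are at least $(1+\beta\tau|\nu_0|/2)I$. In
\eqref{eq:caseB}, the two matrices $\Omega$ differ by a matrix of rank at most $n$
and norm at most $C\theta\delta$. In either case (R3) gives
\begin{equation}
\label{eq:condtv}
\mathrm{TV}\big(P_{\nu_0}(y\mid B),P_{\nu_1}(y\mid B)\big)
\le C\delta\min\big(\sqrt L,\theta\sqrt n\big),\qquad B\in\cG .
\end{equation}
It remains to compare the two laws of $B$.

\paragraph{Lower bound in Theorem~\ref{thm:many}.}
Take $k=r=\lceil\log(dT)\rceil$. Keep all the nodes in both measures, including
those of weight zero, so that $\prod_j\det R_j$ is the same for both. If $L\le n$,
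the two laws of $B$ coincide. If $L>n$, the two values of $\log\det\Omega$ differ
by at most $Cn\delta$. With \eqref{eq:condtv} and Lemma~\ref{lem:prior}, the TV
distance for $T$ independent blocks is at most $CT(d\delta+e^{-\gamma d})$.

Let $\theta=\theta_0/(eC_1)$ for a small constant $\theta_0$. Then
$\delta\le\theta_0/(dT)$, and the distance is at most $1/2$. By \eqref{eq:levels},
$s_*\ge\gamma\sqrt c/\log^2(dT)$. \qed

\paragraph{Lower bound in Theorem~\ref{thm:one}.}
Constants may again depend on $J$. Take $r=2J$, and delete from each measure its
nonzero nodes of weight zero. Each then has $k=J$ nonzero nodes, and
\eqref{eq:condtv} is unchanged.

For either measure, the density of $B$ relative to pure noise is proportional to
$1_\cG\exp\sum_ih(z_i)$. Here the $z_i$ are the eigenvalues of $W$, and
$|h'|\le C\theta$ on $[-C_1,C_1]$. For the factor $\det\Omega$, this follows from
$BB\herm/L=I+\sqrt{n/L}\,W$. Extend $h$ continuously by constants outside that
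interval.

While $|z_i|\le C_1$, the derivative of $z_i$ with respect to the corresponding
singular value of $B$ is at most $C/\sqrt d$. The vector of singular values has at
most $d$ entries and is $1$-Lipschitz in the Frobenius norm. So
$\varphi(B)=\sum_ih(z_i)$ is $C\theta$-Lipschitz, and Gaussian concentration gives
$\E|e^{\varphi-\E\varphi}-1|\le C\theta$ under pure noise. With \eqref{eq:good},
both laws of $B$ are within $C\theta+Ce^{-\gamma d}$ of the noise law. The TV
distance between the two scenes is therefore at most
\[
C\Big(\theta+\min\big(\theta^{2J}\sqrt L,\;\theta^{2J+1}\sqrt n\big)
+e^{-\gamma d}\Big).
\]
For $\theta=\gamma\eta$, with $\eta$ as in \eqref{eq:eta}, this is at most $1/2$.
By \eqref{eq:levels}, $s_*\ge\gamma\eta\sqrt c$. \qed

\section{Discussion}
\label{sec:discussion}
The first two laws can be read as straight lines on log-log axes, in the manner of
\cite{tbw}. With known signatures, the detectable level falls by $5$ dB for each
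decade of $T$. Theorem~\ref{thm:long} replaces this slope by $5/(J+1)$ dB per
decade. Modes known to stay above the RMT threshold do not affect the slope, so the
loss comes from interferers too weak to be notched. The leakage in
Proposition~\ref{prop:notch} is thus not a floor for detection as long as $L>J$.
For $q=J$ the converse uses only Gaussian interferers. When $\kappa\ge\kappa_0$
they are plane waves on a uniform linear array, so calibration does not improve the
exponent in that case.

For one block, Theorem~\ref{thm:one} has a breakpoint at $L=N^{2J/(2J+1)}$. With a
single interferer, the level falls by $7.5$ dB per decade of snapshots up to
$L=N^{2/3}$, and by $5$ dB per decade beyond it. Past the breakpoint, the
detectable signal to noise ratio per sensor is of order $N^{-2/3}L^{-1/2}$. The
worst case array gain for detection is therefore $N^{2/3}$ rather than $N$. For
general $J$ it is $N^{(J+1)/(2J+1)}$.

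In the range of Theorem~\ref{thm:many}, the level is within a squared logarithm of
$\sqrt c$. That is the level at which an eigenvalue test finds a source of unknown
direction in one block of white noise. Knowledge of the steering vector and
integration over $T$ blocks together gain only the factor $\log^2(dT)$.

All three laws concern the worst case and assume known noise power. The converses
in Sec.~\ref{sec:lower} use unstructured signatures. Their interferer waveforms are
Gaussian and independent across snapshots when $L\ge N$, but not when $L<N$. The
constants have not been optimized. The sharp order for fixed $J$, when $N$, $L$ and
$T$ grow together, is not determined here.

\section{Conclusion}
\label{sec:conclusion}
This paper finds the order of the minimum detectable level, over all receivers, for
a source in known white noise and unknown interference that could be nulled at
bounded cost. Matching upper and lower bounds cover long integration with a fixed
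array, one large block with a fixed number of interferers, and large blocks with at
least logarithmically many interferers. In each case, unbiased polynomial
statistics detect sources below the level $\sqrt c$ at which bounded ABFs leak. The
gain is polynomial for a fixed number of interferers and a squared logarithm for
many.

\end{document}
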